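# The Price of Not Knowing the Pilot's Accuracy in High-Dimensional Errors-in-variables Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sparse regression with errors in the design, the $\{\ell_1,\ell_2,\ell_\infty\}$-selectors of Belloni, Rosenbaum and Tsybakov tolerate an inaccurate pilot estimator of the error variances, and they adapt to the sparsity $s$. However, they take the accuracy $b$ of the pilot as an input. We determine the cost of removing this input. Adaptation to $s$ alone or to $b$ alone is free, but adaptation to both has in general a polynomial price. We find this price for the $\ell_q$ loss under every $\ell_m$-sensitivity condition with $m\ge q$, and under the restricted eigenvalue condition for $q\le2$. It disappears only under the $\ell_\infty$-sensitivity condition, and for the $\ell_2$ loss under the restricted eigenvalue condition. The optimal rate is attained by selecting among second order cone programs. The analysis rests on an interpolation inequality for sensitivities.

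## 1. Introduction

Consider the errors-in-variables model
$$y=X\theta^*+\xi,\qquad Z=X+W.$$
Only $y\in\mathbb R^n$ and the $n\times p$ matrix $Z$ are observed. The vector $\theta^*$ has at most $s$ non-zero components, and $p$ may exceed $n$. Let $D$ be the diagonal matrix with entries $\frac1n\sum_i\mathbb E W_{ij}^2$. For a confidence parameter $0<\varepsilon<1$, put $\tau=\sqrt{\log(2p/\varepsilon)/n}$.

The MU selector [14] requires a bound $\bar\delta$ on the entries of $W$. Later methods [3, 9, 12, 15] correct the matrix $Z^TZ/n$ by a pilot estimator $\widehat D$, assumed exact or accurate at rate $\tau$. In particular, the conic estimator [3] has $\ell_q$ error of order $s^{1/q}\tau(|\theta^*|_2+1)$, which is minimax up to a logarithmic term in $s$.

Belloni, Rosenbaum and Tsybakov [2] allow a less accurate pilot, with $|\widehat D-D|_\infty\le b$. This covers bounded centered errors with no pilot at all, by taking $\widehat D=0$ and $b=\bar\delta^2$. Under an $\ell_q$-sensitivity condition, and for $s(\tau+b)$ small, they obtain
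$$|\hat\theta-\theta^*|_q\le Cs^{1/q}\tau(|\theta^*|_2+1)(1+r),\qquad r=\frac{b|\theta^*|_\infty}{\tau(|\theta^*|_2+1)}.\tag{1}$$
Their estimators do not use $s$, but they do use $b$. The pivotal estimator of [4] removes the noise levels from the tuning, and it still uses $b$. Yet a user who knows little about $D$ may also know little about $|\widehat D-D|_\infty$.

The purpose of this paper is to find what replaces (1) when $b$ is unknown. We consider estimators that keep the rate (1) at $b=0$ for all sparsity levels up to some $K\lesssim1/\tau$. For large $r$, the best of them has the following factor in place of $1+r$.

| Design condition | Loss | Optimal factor |
|---|---|---|
| $\ell_\infty$-sensitivity | $1\le q\le\infty$ | $r$ |
| restricted eigenvalue | $1\le q\le2$ | $\min\{r^{2/q},\ r(K/s)^{1/q-1/2}\}$ |
| $\ell_m$-sensitivity | $1\le q<m<\infty$ | $\min\{r^{m/(m-q)},\ r(K/s)^{1/m}\}$ |
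| $\ell_q$-sensitivity, as in [2] | $1\le q<\infty$ | $r(K/s)^{1/q}$ |

The lower bounds match these rates until they reach the error of the zero estimator. We also treat a regime left open in [2]. The conic estimator with $\widehat D=0$ and thresholds of order $\tau$ can be inconsistent as soon as $\bar\delta\gg((\log p)/n)^{1/4}$.

Several ingredients come from elsewhere. Our selection rule follows Lepski's principle [11], and our slack vector is related to the coordinatewise slack in [4]. The lower bound uses a bounded-noise version of the classical non-identifiability of the model [13], in the manner of a constrained risk inequality [7]. Adaptation to an unknown bias is studied for a scalar parameter in [1]. Robustness of $\ell_1$ decoding to noise of unknown size is studied in [8, 16], through quotient properties of random matrices. Here the design is deterministic and no such property is assumed.

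Section 2 gives the assumptions. Section 3 defines and analyzes the estimator, and Section 4 contains the lower bounds. The interpolation inequality is proved in the Appendix.

## 2. Notation, assumptions, and a preliminary lemma

### 2.1 Notation

The vector $\theta_J$ agrees with $\theta$ on $J$ and vanishes elsewhere. For matrices, $|\cdot|_\infty$ is the largest absolute entry. We set $1/\infty=0$, $1/0=\infty$, and $x^\infty=\infty$ for $x>1$. The constants $C,c$ never depend on $n,p,s,K,b,\varepsilon$ or $\theta^*$.

### 2.2 Design matrix

Let $\Psi=X^TX/n$ and fix $M\ge3$.

**(A1)** *$X$ is non-random and $\max_j\Psi_{jj}\le M$.*

Let $\mathcal C(s)$ be the set of vectors $\Delta$ with $|\Delta_{J^c}|_1\le3|\Delta_J|_1$ for some $J$ with $|J|\le s$. Fix $\kappa\in(0,1]$ and one of the following conditions, called *the design condition at level $s$*.

**(S$_m$)** *$|\Psi\Delta|_\infty\ge\kappa s^{-1/m}|\Delta|_m$ on $\mathcal C(s)$.* Here $1\le q\le m\le\infty$, and we define $d$ by $1/d=1/q-1/m$.

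**(RE)** *$\Delta^T\Psi\Delta\ge4\kappa|\Delta|_2^2$ on $\mathcal C(s)$.* Here $1\le q\le2$, and we set $m=d=2$.

Condition (S$_m$) is a bound on the $\ell_m$-sensitivity [10], or cone invertibility factor [17]. The assumption of [2], with tuning constants equal to one, is (S$_q$). Condition (RE) is a restricted eigenvalue condition [6].

On $\mathcal C(s)$ we have $|\Delta|_1\le4s^{1-1/m}|\Delta|_m$. Hence (RE) implies (S$_2$), and either condition gives
$$|\Delta|_1\le(4s/\kappa)|\Psi\Delta|_\infty,\qquad\Delta\in\mathcal C(s).\tag{2}$$

Put $\alpha=1/q-1/d$. Thus $\alpha=1/m$ under (S$_m$), and $\alpha=1/q-1/2$ under (RE). Fix an integer $K\le p$. For $1\le k\le K$, define the *price*
$$\pi(k,r)=\begin{cases}1,&r\le1,\\ \min\{K/k,\ r^d\}^{\alpha},&r>1.\end{cases}$$

### 2.3 Disturbances

**(A2)** *The $\xi_i$ are independent, centered and $\sigma$-sub-gaussian.*

**(A3)** *The rows of $W$ are independent, centered and $\sigma_*$-sub-gaussian, with uncorrelated coordinates, and $W$ is independent of $\xi$.*

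**(A4)** *$\widehat D$ is a diagonal statistic, and $|\widehat D-D|_\infty\le b$ with probability at least $1-\varepsilon$. The number $b$ is unknown.*

### 2.4 Stochastic error terms

Expanding $Z=X+W$ and applying Lemmas 1 and 2 of [3] gives the following.

**Lemma 1.** *Assume (A1)–(A3) and $\tau\le1$. There is $A\ge3$, depending only on $\sigma,\sigma_*,M$, such that for $\mu=A\tau$, with probability at least $1-7\varepsilon$,*
$$\big|\tfrac1nZ^TZ-D-\Psi\big|_\infty\le\mu,\qquad\big|\tfrac1nZ^T(y-Z\theta^*)+D\theta^*\big|_\infty\le\mu(|\theta^*|_2+1).$$

## 3. The adaptive compensated MU selector

Let $G(\theta)=\frac1nZ^T(y-Z\theta)+\widehat D\theta$. The pilot contributes $(\widehat D-D)\theta^*$ to $G(\theta^*)$. This vector is sparse as well as small, and our constraints use both facts.

Consider the pairs $h=(k,\beta)$ with $k\in\{1,\dots,K\}$, $\beta\in\{\mu,2\mu,4\mu,\dots\}$ and $\beta\le2|G(0)|_\infty+2\mu$. For each pair, let $(\hat\theta_h,\hat t_h,\hat v_h)$ solve the second order cone program
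$$\min_{\theta,t,v}\big\{|\theta|_1+t:\ |G(\theta)-v|_\infty\le\mu(t+1),\ |\theta|_2\le t,\ |v|_\infty\le\beta,\ |v|_1\le k\beta\big\}.\tag{3}$$
Set
$$\eta_h=\mu(\hat t_h+1),\qquad\psi_h=k^{1/q}\{\eta_h+\beta\,\pi(k,\beta/\eta_h)\}.$$

Call $h$ *plausible* if $\hat t_h+1\le2(|\hat\theta_h|_2+1)$ and the $\ell_1$-norm of $\hat\theta_h$ outside its $k$ largest absolute coordinates is at most $24k(\beta+\eta_h)/\kappa$. Given a tuning constant $\lambda$, call a plausible $h$ *accepted* if
$$|\hat\theta_h-\hat\theta_{h'}|_q\le\lambda(\psi_h+\psi_{h'})\quad\text{for all plausible }h'=(k',\beta')\text{ with }k'\le k.$$
The estimator is $\hat\theta=\hat\theta_{\hat h}$, where $\hat h$ minimizes $\psi_h$ over accepted pairs. If there is none, set $\hat\theta=0$. The procedure uses neither $b$, nor $s$, nor any norm of $\theta^*$.

**Theorem 1.** *There are $\lambda_0$, depending only on $\kappa,M,q,m$, and $c_1>0$, depending also on $A$, with the following property. Assume (A1)–(A4) and the design condition at level $s$. Let $\theta^*$ be $s$-sparse, $s\le K\le c_1/\tau$, $sb\le c_1$ and $\lambda\ge\lambda_0$. Then, with probability at least $1-8\varepsilon$,*
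$$|\hat\theta-\theta^*|_q\le Cs^{1/q}\big\{\tau(|\theta^*|_2+1)+b|\theta^*|_\infty\,\pi(s,r)\big\},\tag{4}$$
*where $r$ is defined in (1). Under (RE) with $q=2$, on the same event,*
$$\tfrac1n|X(\hat\theta-\theta^*)|_2^2\le Cs\big\{\tau^2(|\theta^*|_2+1)^2+b^2|\theta^*|_\infty^2\big\}.\tag{5}$$

*Proof.* We work on the event where the bounds of Lemma 1 and (A4) hold. Let $S$ be the support of $\theta^*$, $R=|\theta^*|_2+1$ and $\widehat\Psi=Z^TZ/n-\widehat D$. Take $c_1$ so small that $s(\mu+b)\le\kappa/96$ and $K\mu\le1$. For every $\theta$, with $\Delta=\theta-\theta^*$,
$$\Psi\Delta=G(\theta^*)-G(\theta)+(\Psi-\widehat\Psi)\Delta,\qquad|\Psi-\widehat\Psi|_\infty\le\mu+b.\tag{6}$$
Also $|G(\theta^*)-v^*|_\infty\le\mu R$, where $v^*=(\widehat D-D)\theta^*$ is $s$-sparse and $|v^*|_\infty\le b|\theta^*|_\infty$.

*Step 1: the correct pair is plausible.* By (2), and (6) with $\theta=0$,
$$24(\mu+b)|\theta^*|_1\le|\Psi\theta^*|_\infty\le|G(0)|_\infty+\mu+2(\mu+b)|\theta^*|_1.$$
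Thus $b|\theta^*|_\infty\le|G(0)|_\infty+\mu$. The grid therefore contains $\beta^*$, the smallest number $2^i\mu$, $i\ge0$, that is at least $b|\theta^*|_\infty$.

Put $h^*=(s,\beta^*)$, $\psi^*=\psi_{h^*}$ and $\Delta=\hat\theta_{h^*}-\theta^*$. The triple $(\theta^*,|\theta^*|_2,v^*)$ is feasible in (3), so
$$|\hat\theta_{h^*}|_1+\hat t_{h^*}\le|\theta^*|_1+|\theta^*|_2.$$
Since $\hat t_{h^*}\ge|\theta^*|_2-|\Delta_S|_1$, this gives $|\Delta_{S^c}|_1\le2|\Delta_S|_1$ and $\big|\hat t_{h^*}-|\theta^*|_2\big|\le|\Delta|_1$. By (6),
$$|\Psi\Delta|_\infty\le2\beta^*+2\mu R+2(\mu+b)|\Delta|_1.$$
Now (2) and $\beta^*\le\max(\mu,2bR)$ yield
$$|\Delta|_1\le16s(\beta^*+\mu R)/\kappa\le32s(\mu+b)R/\kappa\le R/3.$$
Consequently $|\hat\theta_{h^*}|_2+1\ge2R/3$ and
$$2\mu R/3\le\eta_{h^*}\le4\mu R/3.\tag{7}$$
Both requirements for plausibility follow.

*Step 2: plausible pairs with $k\le s$.* Let $h=(k,\beta)$ be such a pair and $\Delta=\hat\theta_h-\theta^*$. By (6), $\Psi\Delta=-\hat v_h+e$ with
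$$|e|_\infty\le E:=\eta_h+\mu R+\beta^*+(\mu+b)|\Delta|_1.$$
Let $J$ be the union of $S$ and the $k$ largest coordinates of $\hat\theta_h$. Then $|J|\le2s$ and $|\Delta_{J^c}|_1\le(24/\kappa)(k\beta+sE)$. Lemma 2 in the Appendix, with $\beta$ and $E$ multiplied by $24/\kappa$, gives
$$|\Delta|_q+s^{1/q-1}|\Delta|_1\le Cs^{1/q}\{E+(k/s)^{1/d}\beta\}.$$

We claim that
$$s^{1/q}(k/s)^{1/d}\beta\le s^{1/q}\eta_h+\psi_h.$$
This is clear if $\beta/\eta_h\le(s/k)^{1/d}$. Otherwise $\beta/\eta_h>1$ and $s/k\le\min\{K/k,(\beta/\eta_h)^d\}$. The left side equals $k^{1/q}(s/k)^\alpha\beta$, which is then at most $\psi_h$.

Plausibility also gives $\eta_h\le2\mu R+2\mu|\Delta|_1$. Combining these bounds with (7),
$$|\Delta|_q+s^{1/q-1}|\Delta|_1\le C\big\{\psi_h+\psi^*+s(\mu+b)\,s^{1/q-1}|\Delta|_1\big\}.$$
For $c_1$ small the last term is absorbed on the left. Hence, with $C_1=C_1(\kappa,M,q,m)$,
$$|\hat\theta_h-\theta^*|_q\le C_1(\psi_h+\psi^*).\tag{8}$$

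*Step 3: selection.* Take $\lambda_0=3C_1$. By (8), which also applies to $h^*$, the pair $h^*$ is accepted. Hence $\psi_{\hat h}\le\psi^*$. Of the two accepted pairs $\hat h$ and $h^*$, the one with the larger $k$ has been tested against the other. Therefore
$$|\hat\theta-\theta^*|_q\le2(\lambda+C_1)\psi^*.$$
If $\beta^*=\mu$, then $\beta^*\le\eta_{h^*}$ and $\psi^*\le2s^{1/q}\eta_{h^*}$. Otherwise $\beta^*\le2b|\theta^*|_\infty$, and $\beta^*/\eta_{h^*}\le r$ by (7) and $A\ge3$. Since $\pi(s,\cdot)$ is non-decreasing, (4) follows in both cases.

*Step 4: prediction.* Let $\hat h=(k,\beta)$, $\eta=\eta_{\hat h}$ and $\Delta=\hat\theta-\theta^*$. Here $\alpha=0$, so $\sqrt k(\beta+\eta)\le\psi^*$. Since $|\Delta|_2\le C\psi^*$, plausibility gives $|\Delta|_1\le C\sqrt{k+s}\,\psi^*$.

Use $\mu R\le\eta+\mu|\Delta|_2$ if $k\ge s$, and $\eta\le2\mu R+2\mu|\Delta|_2$ if $k<s$. As $K\mu\le1$, both cases give $\sqrt{k+s}\,(\mu R+\eta)\le C\psi^*$. Multiplying (6) by $\Delta^T$ and using that $\widehat D-D$ is diagonal,
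$$\Delta^T\Psi\Delta\le(\sqrt s\beta^*+\sqrt k\beta)|\Delta|_2+(\mu R+\eta)|\Delta|_1+\mu|\Delta|_1^2+b|\Delta|_2^2\le C(\psi^*)^2.$$
This is (5). ∎

If $\alpha=0$, Theorem 1 recovers (1) without knowledge of $b$. It also recovers (1) for every $\alpha$ if $s$ is known, by taking $K=s$. In the remaining cases (4) is weaker than (1), and the next section shows that this loss is unavoidable.

## 4. Lower bounds

Take $\widehat D=0$. Let $\mathcal P(s,a,b)$ be the class of models satisfying (A1)–(A3) and the design condition at level $s$, with $\theta^*$ $s$-sparse, $|\theta^*|_\infty\le a$ and $|W|_\infty\le\sqrt b$. This is the setting of the first estimator of [2], with $b=\bar\delta^2$.

For $C_0\ge1$, call an estimator $\tilde\theta$ *$C_0$-efficient* if, for every $l\le K$ and every model in $\mathcal P(l,\infty,0)$,
$$\mathbb P\big\{|\tilde\theta-\theta^*|_q\le C_0l^{1/q}\tau(|\theta^*|_2+1)\big\}\ge1-8\varepsilon.$$
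This asks for (1) only when the design has no errors. The estimator of Theorem 1 is $C_0$-efficient for some constant $C_0$.

**Theorem 2.** *There are absolute constants $\kappa_0,c_0>0$ with the following property. Let $\kappa\le\kappa_0$, $65s\le K\le c_0/\tau$, $b\le\min(1/65,\sigma_*^2)$ and $sa^2b\le\sigma^2/2$. Suppose that*
$$r=\frac{ba}{\tau(a\sqrt s+1)}\ge260\,C_0.$$
*Then for every $C_0$-efficient estimator $\tilde\theta$ there is a model in $\mathcal P(s,a,b)$, whose $\theta^*$ has $s$ entries equal to $a$, in which*
$$|\tilde\theta-\theta^*|_q\ge c\,s^{1/q}a\min\{1,\ b\,\pi(s,r)\}$$
*with probability at least $1-10\varepsilon$. Here $c>0$ depends only on $C_0,q,m$.*

*Proof.* We construct one distribution of the data that has two explanations.

*Step 1: construction.* Put
$$\chi=\min\{K/s,\ (r/(4C_0))^d,\ b^{-1/\alpha}\}\ge65,\qquad l=\lfloor s\chi\rfloor.$$
Take disjoint sets $S,B\subset\{1,\dots,p\}$ with $|S|=s$, and a number $\omega_*$, as follows.

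- Under (S$_m$), let $|B|=64s$ and $\omega_*=\frac12(s/l)^{1/m}$.
- Under (RE), let $|B|=l-s$ and $\omega_*=\frac12$.

Let $N=\lceil\omega_*/b\rceil$, so that $\omega_*\le Nb\le\omega_*+b\le1$. Let $f=\mathbf 1_S/\sqrt s$ and $g=\mathbf 1_B/\sqrt{|B|}$.

The observations are $n$ independent copies of the following. Draw independently $\zeta\sim\mathcal N(0,I_p)$, $\xi\sim\mathcal N(0,\sigma^2/2)$, and vectors $\epsilon_1,\dots,\epsilon_N$ with independent random signs on $S$ and zeros elsewhere. With $\theta=a\mathbf 1_S$, set
$$x=\zeta+f(g-f)^T\zeta+\sqrt b\sum_{t<N}\epsilon_t,\qquad w=\sqrt b\,\epsilon_N,\qquad z=x+w,\qquad y=x^T\theta+\xi.$$
The covariances of $x$ and $z$ are $\Sigma_{(N-1)b}$ and $\Sigma_{Nb}$, where
$$\Sigma_\omega=I_p+\omega\,\mathrm{diag}(\mathbf 1_S)+fg^T+gf^T.\tag{9}$$

*Step 2: the second explanation.* Let $U=\sqrt b\sum_{t\le N}\epsilon_t$ and $\theta'=\theta-a\sqrt s\,(f-g)/N$. Since $(f-g)^Tz=f^TU$,
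$$y=z^T\theta'+\xi',\qquad\xi'=\xi-\theta^T(w-U/N).$$
Given $(\zeta,U)$, the $w_j$, $j\in S$, are independent and take the values $\pm\sqrt b$. By exchangeability their means are $U_j/N$. By Hoeffding's lemma, $\xi'$ is conditionally centered and sub-gaussian with variance parameter $\sigma^2/2+sa^2b\le\sigma^2$. The same holds given $z$, which is a function of $(\zeta,U)$.

Thus, given $Z$, the data follow a regression with no errors in the design and with parameter $\theta'$. This vector is $l$-sparse and $|\theta'|_2\le a\sqrt s$.

*Step 3: design conditions.* By Lemma 3, $\Sigma_{(N-1)b}$ satisfies the design condition at level $s$, and $\Sigma_{Nb}$ satisfies it at level $l$, both with absolute constants. Under (RE) this uses part (i) and $(N-1)b\ge1/4$. Under (S$_m$) it uses parts (ii) and (iii).

The coordinates of $x$ and $z$ are $\sqrt2$-sub-gaussian. By Bernstein's inequality, each of the events
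$$|X^TX/n-\Sigma_{(N-1)b}|_\infty\le C\tau,\qquad|Z^TZ/n-\Sigma_{Nb}|_\infty\le C\tau\tag{10}$$
has probability at least $1-\varepsilon$, with $C$ absolute. If $|H|_\infty\le C\tau$, $k\le K$ and $\Delta\in\mathcal C(k)$, then
$$|H\Delta|_\infty\le4Cc_0k^{-1/m}|\Delta|_m,\qquad|\Delta^TH\Delta|\le16Cc_0|\Delta|_2^2.$$
Take $c_0$ and $\kappa_0$ small. Conditioning on any $X$ in the first event of (10) then gives a model in $\mathcal P(s,a,b)$ with parameter $\theta$. Conditioning on $Z$ in the second gives a model in $\mathcal P(l,\infty,0)$ with parameter $\theta'$.

*Step 4: separation.* Let $\rho=\frac14s^{1/q}ab(l/s)^\alpha$. Under (S$_m$), the choice of $\chi$ gives $b\le2\omega_*$. Thus $Nb\le3\omega_*$ and $|\theta-\theta'|_q\ge s^{1/q}a/N\ge2\rho$. Under (RE), $1/N\ge b$ and $|\theta-\theta'|_q\ge ab\sqrt s\,|B|^\alpha\ge2\rho$. On the other hand,
$$C_0l^{1/q}\tau(|\theta'|_2+1)\le4C_0\rho\,(l/s)^{1/d}/r\le\rho.$$

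By efficiency, $|\tilde\theta-\theta'|_q\le\rho$ with probability at least $1-9\varepsilon$, and then $|\tilde\theta-\theta|_q\ge\rho$. Hence for some $X$ in the first event of (10), this last inequality has conditional probability at least $1-10\varepsilon$. Finally,
$$\rho\ge\tfrac18s^{1/q}ab\chi^\alpha\ge c\,s^{1/q}a\min\{1,b\pi(s,r)\}.\qquad∎$$

Theorems 1 and 2 give the table in the Introduction. They leave the range $1<r<260C_0$. If $d<\infty$ or $\alpha=0$, the price is bounded there. If $q=m<\infty$, the optimal rate jumps, and we locate the jump only up to a constant factor in $r$.

**Corollary 1.** *Assume (S$_q$) with $1<q<\infty$ and $\kappa\le\kappa_0$. Let $s,a$ be fixed, $p\ge n$, $\varepsilon=1/p$, $\tau\to0$, $K=\lfloor\min(c_0,c_1)/\tau\rfloor$ and $\bar\delta\to0$. Estimators that are $C_0$-efficient for some fixed $C_0$ and uniformly $\ell_q$-consistent on $\mathcal P(s,a,\bar\delta^2)$ exist if and only if*
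$$\bar\delta=o\big(((\log p)/n)^{1/(4q)}\big).$$

*Proof.* The condition says that $K^{1/q}\bar\delta^2\to0$, so it is sufficient by (4). If it fails, then along a subsequence $K^{1/q}\bar\delta^2\ge c$, and $r\to\infty$ because $q>1$. Theorem 2 then applies. ∎

By contrast, the selector of [2], tuned with $\bar\delta$, is consistent on this class whenever $\bar\delta\to0$.

**Remark 1.** Our estimator uses $\kappa$, which those of [2] do not. Some such input is needed even when $m=\infty$. Suppose an estimator is $C_0(\kappa)$-efficient under (S$_m$) for every $\kappa>0$. Fix $s,a$ and let $\tau\ll b\to0$. Repeat the proof of Theorem 2 with $l=65s$ and any small fixed $\omega_*$. By Lemma 3, $Z$ satisfies the design condition with $\kappa\asymp\omega_*$, while $X$ satisfies it with an absolute constant. The error at $\theta$ is then eventually at least $s^{1/q}ab/(4\omega_*)$. Since $\omega_*$ is arbitrary, (1) fails for every constant $C$.

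The same construction shows what happens to the conic estimator if its thresholds are not enlarged using $\bar\delta$. Let $\hat\theta^C$ solve
$$\min_{\theta,t}\big\{|\theta|_1+\nu t:\ |\tfrac1nZ^T(y-Z\theta)|_\infty\le\mu_1t+\mu_0,\ |\theta|_2\le t\big\},$$
where $\nu\in[1/2,2]$, $0\le\mu_1=O(\tau)$ and $\sqrt2\sigma\tau\le\mu_0=O(\tau)$.

**Theorem 3.** *Let $p\ge n$, $\varepsilon=1/p$ and $((\log p)/n)^{1/4}\ll\bar\delta\to0$. There are models in $\mathcal P(1,1,\bar\delta^2)$, satisfying (S$_m$) for all $m$ with $\kappa=\kappa_0$, in which $\theta_1^*=1$ and $\hat\theta_1^C\to0$ in probability.*

*Proof.* Use the construction above with $S=\{1\}$, $a=1$, $|B|=64$, $N=1$ and $b=\bar\delta^2$. Then $\theta'=g$ and $y=Zg+\xi$. For large $n$, with probability at least $1-3\varepsilon$, both events in (10) hold and $|Z^T\xi/n|_\infty\le\mu_0$.

On this event $(g,1)$ is feasible. As in Step 1 of Theorem 1, $\Delta=\hat\theta^C-g$ lies in $\mathcal C(65)$ and $\hat t\le1+2|\Delta|_1$. Hence $|\Sigma_b\Delta|_\infty\le C\tau(1+|\Delta|_1)$. Lemma 3(iii) with $m=1$ gives
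$$|\Delta|_1\le C(\tau/b)(1+|\Delta|_1).$$
Since $\tau/b\to0$ and $g_1=0$, we get $|\hat\theta_1^C|\le C\tau/b$. It remains to fix $X$ as in Step 4 above. ∎

## Appendix: Auxiliary lemmas

Suppose (S$_m$) held on all of $\mathbb R^p$. Then $\Psi^{-1}$ would map $\ell_\infty$ to $\ell_m$ with norm at most $s^{1/m}/\kappa$. By symmetry and the Riesz–Thorin theorem, it would map $\ell_d$ to $\ell_q$ with the same bound. The next lemma is a substitute for this argument when $\Psi$ is singular and is controlled only on a cone.

**Lemma 2.** *Assume (A1) and the design condition at level $s\le p$. Let $1\le k\le s$ and $\Psi\Delta=v+e$, where $|v|_\infty\le\beta$, $|v|_1\le k\beta$ and $|e|_\infty\le E$. Suppose that $|\Delta_{J^c}|_1\le k\beta+sE$ for some $J$ with $|J|\le2s$. Then*
$$|\Delta|_q+s^{1/q-1}|\Delta|_1\le Cs^{1/q}\{E+(k/s)^{1/d}\beta\},$$
*where $C$ depends only on $\kappa,M,q,m$.*

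*Proof.* Put $\gamma=1-1/m$, $x_0=k/s$ and $\bar E=E+x_0^\gamma\beta$. Since $\gamma\ge1/d$, we have $\bar E\le E+x_0^{1/d}\beta$. By Hölder's inequality, $|v^T\zeta|\le k^\gamma\beta|\zeta|_m$ for every $\zeta$.

*Step 1: the $\ell_1$ bound.* Let $\phi=\mathrm{sign}(\Delta_J)$ and
$$F(\zeta)=\tfrac12\zeta^T\Psi\zeta-\phi^T\zeta+|\zeta_{J^c}|_1.$$
If $F(\zeta)\le0$, then $|\zeta_{J^c}|_1\le|\zeta_J|_1$. The $s$ largest coordinates then carry at least a quarter of $|\zeta|_1$, so $\zeta\in\mathcal C(s)$. By (2) and $|\Psi\zeta|_\infty^2\le M\zeta^T\Psi\zeta$, the set $\{F\le0\}$ is compact.

Thus $F$ has a minimizer $\zeta\in\mathcal C(s)$. It satisfies $\phi=\Psi\zeta+z$, with $z$ supported on $J^c$ and $|z|_\infty\le1$. Hence $|\Psi\zeta|_\infty\le1$, $|\zeta|_m\le s^{1/m}/\kappa$ and $|\zeta|_1\le4s/\kappa$. From $|\Delta_J|_1=\zeta^T(v+e)+z^T\Delta$ we obtain
$$|\Delta|_1\le Cs\bar E.\tag{11}$$
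It remains to bound $|\Delta|_q$.

*Step 2: removing the cone.* Fix $I$ with $|I|=s$. By averaging over signs, there is a sign vector $u$ supported on $I$ with $u^T\Psi u\le Ms$.

Under (RE), let $t=|\Delta|_1/s$. Then $\Delta+tu\in\mathcal C(s)$, which gives
$$|\Delta|_2\le C\{(\Delta^T\Psi\Delta)^{1/2}+|\Delta|_1/\sqrt s\}.$$
(Bounds of this type are known; compare [5].) Since $\Delta^T\Psi\Delta\le\sqrt k\beta|\Delta|_2+E|\Delta|_1$, we get $|\Delta|_2\le C\sqrt s\bar E$. Hölder's inequality and (11) finish this case.

From now on assume (S$_m$). Let $u_0$ minimize $\frac12(u-u_0)^T\Psi(u-u_0)+2M|u_0|_1$, and put $u'=u-u_0$. Comparison with zero gives $|u_0|_1\le s/4$, so $|u'_I|_1-|u'_{I^c}|_1\ge3s/4$. The optimality conditions give $|\Psi u'|_\infty\le2M$.

For any $\zeta$ and $t=2|\zeta|_1/s$, both $tu'$ and $\zeta+tu'$ lie in $\mathcal C(s)$. Applying (S$_m$) to each,
$$|\zeta|_m\le Cs^{1/m}\{|\Psi\zeta|_\infty+|\zeta|_1/s\}\qquad\text{for all }\zeta\in\mathbb R^p.\tag{12}$$
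Together with (11), this settles $q=1$ and $q=m$. Assume henceforth $1<q<m$, so that $\gamma>0$.

*Step 3: an almost symmetric inverse.* For $i\ge0$ put $\rho_i=2^i/s$. For $\phi\in\mathbb R^p$, let $T_i\phi$ maximize
$$2\phi^T\zeta-\zeta^T\Psi\zeta-\rho_i|\zeta|_1^2$$
over $\zeta$, and let $F_i$ be the maximum. The optimality conditions are
$$\phi=\Psi T_i\phi+\rho_i|T_i\phi|_1z,\qquad|z|_\infty\le1,\quad z^TT_i\phi=|T_i\phi|_1.\tag{13}$$
They give $F_i=\phi^TT_i\phi\ge\rho_i|T_i\phi|_1^2$, and hence $\rho_i|T_i\phi|_1\le|\phi|_\infty$. By (12),
$$|T_i\phi|_m\le Cs^{1/m}|\phi|_\infty.\tag{14}$$
Evaluating the objective for $i-1$ at $T_i\phi$ shows that $F_{i-1}-F_i\ge\frac12\rho_i|T_i\phi|_1^2$. Therefore
$$\sum_{i\ge1}\rho_i|T_i\phi|_1^2\le2\phi^TT_0\phi.\tag{15}$$

*Step 4: two bounds on the ordered coordinates.* Let $k<l\le s$ and $x=l/s$. Write $\Delta_{(l)}$ for the $l$-th largest absolute coordinate of $\Delta$. Let $\phi$ be the sign vector of the $l$ largest coordinates, so that $\Delta_{(l)}\le\phi^T\Delta/l$. Put $P_i=\sqrt{\rho_i}|T_iv|_1$ and $Q_i=\sqrt{\rho_i}|T_i\phi|_1$. By (14), (15) and Hölder's inequality,
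$$\sum_{i\ge1}P_i^2\le Csx_0^\gamma\beta^2,\qquad\sum_{i\ge1}Q_i^2\le Csx^\gamma,\qquad v^TT_i\phi\le Csx_0^\gamma\beta.\tag{16}$$

By (13) with $i=1$ and (11), $\phi^T\Delta\le v^TT_1\phi+C\bar E|T_1\phi|_1$. Since $|T_1\phi|_1\le Csx^{\gamma/2}$, the first bound is
$$\Delta_{(l)}\le C\{x_0^\gamma\beta\,x^{-1}+\bar E\,x^{\gamma/2-1}\}.\tag{17}$$

For the second bound, apply (12) to $\Delta-T_iv$. By (11), (13) and (16), for $i\ge1$,
$$\phi^T(\Delta-T_iv)\le Csx^\gamma(\bar E+\sqrt{\rho_i}P_i)\le Csx^\gamma(\bar E+2^{i/2}x_0^{\gamma/2}\beta).$$
Using (13) for both $\phi$ and $v$, and the symmetry of $\Psi$,
$$\phi^TT_iv\le v^TT_i\phi+2P_iQ_i.$$
Let $i_0=1+\lfloor(\gamma/2)\log_2(1/x)\rfloor$, so that $i_0\ge c\log(e/x)$. By (16) and the Cauchy–Schwarz inequality, some $i\in\{1,\dots,i_0\}$ has
$$P_iQ_i\le Cs(x_0x)^{\gamma/2}\beta/i_0.$$
For this $i$ we also have $x^\gamma2^{i/2}\le\sqrt2\,x^{3\gamma/4}\le Cx^{\gamma/2}/\log(e/x)$. Therefore
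$$\Delta_{(l)}\le C\Big\{x_0^\gamma\beta\,x^{-1}+\bar E\,x^{-1/m}+x_0^{\gamma/2}\beta\,\frac{x^{\gamma/2-1}}{\log(e/x)}\Big\}.\tag{18}$$

*Step 5: summation.* By (12), the $k$ largest coordinates have $\ell_q$-norm at most
$$k^{1/d}|\Delta|_m\le Cs^{1/q}x_0^{1/d}(\beta+\bar E).$$
The coordinates beyond the $s$ largest have $\ell_q$-norm at most $s^{1/q-1}|\Delta|_1\le Cs^{1/q}\bar E$.

For $k<l\le s$, each term in (17) and (18) varies by a bounded factor on $[(l-1)/s,l/s]$. It therefore suffices to bound the $L_q(x_0,1)$-norm of one of the two right sides by $C(\bar E+x_0^{1/d}\beta)$. Their common first term has norm at most $Cx_0^{\gamma-1+1/q}\beta=Cx_0^{1/d}\beta$, since $q>1$. Let $q_0=1/(1-\gamma/2)$.

- If $q<q_0$, the second term of (17) has norm at most $C\bar E$.
- If $q>q_0$, use (18). Its second term has norm at most $C\bar E$, since $q<m$. Its third has norm at most $Cx_0^{\gamma-1+1/q}\beta$.
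- If $q=q_0$, the second term of (18) is bounded as before. For the third, use $\gamma/2=1/d$ and $\int_0^1x^{-1}\log^{-q}(e/x)\,dx<\infty$. ∎

**Lemma 3.** *Let $\Sigma_\omega$ be given by (9), with $0\le\omega\le1$, and let $1\le m\le\infty$.*

*(i) All eigenvalues of $\Sigma_\omega$ lie in $[\omega/3,3]$.*

*(ii) If $|B|=64s$, then $|\Delta|_m\le8s^{1/m}|\Sigma_\omega\Delta|_\infty$ on $\mathcal C(s)$.*

*(iii) If $|B|=64s$ and $\omega>0$, then $|\Delta|_m\le C(l^{1/m}+s^{1/m}/\omega)|\Sigma_\omega\Delta|_\infty$ on $\mathcal C(l)$, with $C$ absolute.*

*Proof.* (i) On the span of $f$ and $g$, the matrix has determinant $\omega$ and trace $2+\omega$. On the orthogonal complement its eigenvalues are $1$ or $1+\omega$.

(ii) Diagonal entries are at least $1$, and off-diagonal entries lie in $[0,1/(8s)]$. Since $|\Delta|_1\le4s|\Delta|_\infty$, we have $|\Sigma_\omega\Delta|_\infty\ge|\Delta|_\infty/2$ and $|\Delta|_m\le(4s)^{1/m}|\Delta|_\infty$.

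(iii) Normalize so that $|\Sigma_\omega\Delta|_\infty=1$. Taking inner products with $f$ and $g$,
$$|(1+\omega)f^T\Delta+g^T\Delta|\le\sqrt s,\qquad|f^T\Delta+g^T\Delta|\le8\sqrt s.$$
Thus $|f^T\Delta|\le9\sqrt s/\omega$ and $|g^T\Delta|\le17\sqrt s/\omega$. By (9), $|\Delta_j|\le18/\omega$ on $S\cup B$ and $|\Delta_j|\le1$ elsewhere. The cone condition then gives $|\Delta|_1\le C(l+s/\omega)$. The claim follows from $|\Delta|_m\le18(65s)^{1/m}/\omega+|\Delta|_1^{1/m}$. ∎
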